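\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\True}{\mathit{True}}
\newcommand{\False}{\mathit{False}}
\DeclareMathOperator{\avg}{avg}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{A Short Proof that Individually Fair Clustering is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering is individually fair if no data point has a smaller average
distance to another cluster than to the rest of its own. Kleindessner, Awasthi
and Morgenstern proved that the existence of such a clustering is NP-hard to
decide, even for two clusters in a metric space. Their reduction uses eleven
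finely tuned distances and an eight-way case analysis. In this paper, we give a
one-page proof by a direct reduction from 3-SAT. We force the two clusters to
have equal size, so that a point with the same positive total distance to both
is treated unfairly in either. An unsatisfied clause creates such a tie. The
result extends to Euclidean distance matrices and to every fixed number
$k\geq 2$ of clusters.
\end{abstract}

\section{Introduction}\label{sec_intro}

Clustering is often applied to data about people, and each of them may care
whether the cluster they are put in suits them. \citet{kam2020} turned this
concern into a notion of individual fairness: measured by average distance,
every point should be at least as close to its own cluster as to any other. For
a prescribed number of clusters, this requirement cannot always be met. Their
main theorem says that it is NP-hard to tell whether it can, already for two
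clusters and a metric.

The proof of that theorem is laborious because the denominators of the averages
depend on the unknown clustering. It starts from a bounded-occurrence variant
of 3-SAT, padded to have as many clauses as variables. It then fixes eleven
distances, seven of which have logarithmic correction terms. For formulas with
at least 160 variables, it checks nine inequalities in one direction and
excludes eight parameterized families of clusterings in the other.

We avoid this work by fixing the denominators first. Every point gets a partner
from which it must be separated, so both clusters have the same size. The
fairness condition for a clause then says, by itself, that the clause is
satisfied. Our contributions are as follows:

\begin{itemize}
\item We prove the theorem of \citeauthor{kam2020} in full, starting from
ordinary 3-SAT. The analysis consists of one observation about partners and one
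inequality about clauses.
\item Our instances have integer distances of at most quadratic size, and their
fair 2-clusterings correspond one-to-one to the satisfying assignments.
\item We deduce hardness for Euclidean distance matrices and every fixed number
$k\geq 2$ of clusters.
\end{itemize}

\section{Fairness Notion}\label{sec_notion}

Let $\D$ be a finite data set. A \emph{distance function} is a symmetric map
$d:\D\times\D\to\R_{\geq 0}$ that vanishes on the diagonal; it need not be a
metric. A \emph{$k$-clustering} is a partition of $\D$ into $k$ non-empty
clusters, and $C(p)$ denotes the cluster containing the point $p$. For
$S\subseteq\D$ we write
\[
\avg_d(p,S)=\frac{1}{|S|}\sum_{q\in S}d(p,q),
\qquad\text{with }\avg_d(p,\emptyset)=0.
\]

\begin{definition}[Individually fair clustering; \citealp{kam2020}]
\label{def_fair}
A clustering treats the point $p$ \emph{fairly} if
\begin{equation}\label{eq_fair}
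\avg_d\big(p,C(p)\setminus\{p\}\big)\leq\avg_d(p,C)
\qquad\text{for every cluster }C\neq C(p).
\end{equation}
It is \emph{individually fair}, or just \emph{fair}, if it treats all points
fairly.
\end{definition}

We make two observations. First, a point that is alone in its cluster is always
treated fairly. Second, for $\lambda>0$ and $K\geq 0$, replacing $d(p,q)$ by
$\lambda\, d(p,q)+K$ for all $p\neq q$ does not change which clusterings are
fair. Indeed, unless $p$ is alone, both sides of \eqref{eq_fair} are multiplied
by $\lambda$ and then increased by $K$.

\subsection{Related Work and Concepts}\label{sec_related}

\noindent\textbf{The Existing Hardness Proof}\quad
Theorem~\ref{thm_hard} below is due to \citet{kam2020}. It reappears in
\citet{ahmadi2022}, where the notion is called individual preference stability
and the reduction starts from the same variant of 3-SAT. We know of no other
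proof. From \citeauthor{kam2020} we keep three ideas: using points for literals,
clauses and truth values, separating a variable from its negation by a large
distance, and obtaining a metric by adding a constant. Our construction departs
from theirs in pairing up \emph{all} points and in detecting an unsatisfied
clause by a tie.

\medskip
\noindent\textbf{Community Structures}\quad
\citet{olsen2013} defined communities in unweighted graphs by an inequality
analogous to \eqref{eq_fair}. Partitioning a graph into two communities is
NP-complete if they are \emph{required} to have equal size
\citep{estivill2013}; see also \citet{bazgan2018}. In that setting, as in ours,
equal sizes turn a comparison of averages into a majority condition.
Definition~\ref{def_fair} has no size constraint, so our instances must enforce
one themselves. We use none of these results.

\medskip
\noindent\textbf{Approximate Fairness}\quad
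In a metric space, a clustering that satisfies \eqref{eq_fair} up to a constant
factor always exists and can be found efficiently \citep{aamand2023}.
\citet{mosenzon2024} analyze local search for this relaxed problem.

\section{NP-Hardness}\label{sec_hard}

As in \citet{kam2020}, the input is the matrix of all pairwise distances. We
prove the following theorem:

\begin{theorem}[NP-hardness of individually fair clustering]\label{thm_hard}
Given $\D$, $d$ and $k$, it is NP-hard to decide whether an individually fair
$k$-clustering exists. The problem remains NP-hard when restricted to $k=2$ and
to metrics $d$.
\end{theorem}

The complete proof is in Appendix~\ref{app_hard}; here is the idea. The data
set consists of $n$ pairs of points, and every fair 2-clustering has to split
each pair. The literals that land in the cluster of a special point $\True$ are
read as true. A clause has distance $3$ to $\True$, distance $1$ to each of its
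three literals, and negligible distance to everything else. If $j$ of its
literals are true, its total distance is therefore about $3+j$ to the cluster
of $\True$ and about $3-j$ to the other cluster. For $j\geq 1$, the clause is
treated fairly in the latter. For $j=0$, the totals are tied. Since a point does
not count itself, the clause then compares $3/(n-1)$ for its own cluster with
about $3/n$ for the other, and it is treated unfairly wherever it is put.

\section{Euclidean Case and More Clusters}\label{sec_euclid}

On the real line, a fair $k$-clustering exists for every $k\leq|\D|$
\citep{kam2020}. In high dimension, Euclidean structure does not make the
problem easier, and neither does a larger number of clusters (proof in
Appendix~\ref{app_euclid}):

\begin{theorem}[Euclidean distances and fixed $k$]\label{thm_euclid}
Fix $k\geq 2$. It is NP-hard to decide whether an individually fair
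$k$-clustering exists, even if the input is the Euclidean distance matrix of
$N$ distinct points in $\R^N$ and its entries are integers bounded by a
polynomial in $N$.
\end{theorem}

\section{Discussion}\label{sec_discussion}

We gave a short proof that individually fair clustering is NP-hard. It shows
that a small feature of Definition~\ref{def_fair}, the exclusion of a point
from its own average, suffices to encode a clause once the clusters have equal
size.

Our argument leaves two questions unanswered. Is the problem hard in Euclidean
space of fixed dimension? And is it hard for $k=2$ when all distances between
distinct points are $1$ or $2$? The second asks about partitioning a graph into
two proportionally dense subgraphs and was raised by \citet{bazgan2020}.

\clearpage
\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm_hard}}\label{app_hard}

We reduce from 3-SAT: it is NP-hard to decide the satisfiability of a formula
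in conjunctive normal form in which every clause is a set of exactly three
literals \citep[Theorem~3.1]{garey1979}.

Let $\Phi$ be such a formula, with at least one clause. The data set $\D$
consists of the pair $\{\True,\False\}$, a pair $\{x,\neg x\}$ for every
variable $x$, and a pair $\{c,c'\}$ for every clause $c$, where $c'$ is a new
point. Let $n\geq 2$ be the number of pairs, and write $p'$ for the partner of
any point $p$. We call the points $c$, but not their partners, \emph{clause
points}. Define a distance function $w$ by
\begin{align*}
w(\True,\False)=w(x,\neg x)&=6n, & w(c,\True)&=3,\\
w(c,c')&=1/n, & w(c,\ell)&=1\quad\text{for each literal }\ell\in c,
\end{align*}
for all variables $x$ and clauses $c$, with all other distances equal to $0$.

The reduction outputs $k=2$ and the distances $d(p,q)=n\,w(p,q)+6n^2$ for
$p\neq q$, which takes polynomial time. These are integers in $[6n^2,12n^2]$,
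so none exceeds the sum of two others, and $d$ is a metric. As observed in
Section~\ref{sec_notion}, $d$ and $w$ have the same fair clusterings, so we
work with $w$.

\medskip
\noindent\emph{Claim 1: Suppose $p$ is not a clause point. A 2-clustering
treats $p$ fairly if and only if it separates $p$ from $p'$.}

\smallskip
Let $t=w(p,p')/(2n)>0$. Then $w(p,q)\leq t$ for all $q\neq p'$: if $p$ is a
literal, $\True$ or $\False$, these distances are at most $3=t$, and if $p$ is
the partner of a clause point, they are $0$. A set $S\subseteq\D\setminus\{p\}$
has fewer than $2n$ elements. Hence $\avg_w(p,S)>t$ if $p'\in S$, and
$\avg_w(p,S)\leq t$ otherwise. So the side of \eqref{eq_fair} that involves
$p'$ is strictly the larger one, which proves the claim.

\medskip
\noindent\emph{Claim 2: A 2-clustering that splits every pair treats a clause
point $c$ fairly if and only if $\True$ and at least one literal of $c$ lie
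outside $C(c)$.}

\smallskip
Both clusters have $n$ points, and $c'\notin C(c)$. The total distance $s$ from
$c$ to its own cluster is thus an integer: the number of literals of $c$ in
$C(c)$, plus $3$ if $\True\in C(c)$. The condition in the claim says exactly
that $s\leq 2$. The total distance from $c$ to the other cluster is $6-s+1/n$,
so \eqref{eq_fair} reads
\[
\frac{s}{n-1}\leq\frac{6-s+1/n}{n},
\qquad\text{that is,}\qquad
2s+\frac{s}{n-1}\leq 6+\frac1n .
\]
In the latter form, the left side is at most $6$ if $s\leq 2$ and at least
$6+\frac{3}{n-1}$ if $s\geq 3$. So the inequality holds if and only if
$s\leq 2$, which proves the claim.

\begin{itemize}
\item \emph{From a satisfying assignment to a fair 2-clustering.}
Put $\True$, the true literals and the partners of the clause points in one
cluster. Put $\False$, the false literals and the clause points in the other.
This splits every pair, and every clause has a true literal. By Claims~1 and~2,
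all points are treated fairly.

\item \emph{From a fair 2-clustering to a satisfying assignment.}
Every pair contains a point that is not a clause point, so by Claim~1 every
pair is split. Declaring the literals in $C(\True)$ true therefore defines an
assignment. By Claim~2, every clause has a literal in $C(\True)$, so the
assignment satisfies $\Phi$.\hfill$\square$
\end{itemize}

\noindent
Claim~2 also fixes the cluster of every clause point and hence of its partner.
The two constructions are therefore inverse to each other, which gives the
correspondence announced in Section~\ref{sec_intro}.

\section{Proof of Theorem~\ref{thm_euclid}}\label{app_euclid}

We use two transformations. In both, $(\D,d)$ has $N\geq 2$ points and integer
distances with maximum $W\geq 1$.

\medskip
\noindent\emph{Claim 3: Add a point $z$ at distance $NW$ from every point of
$\D$. For $k\geq 1$, the new data set has a fair $(k+1)$-clustering if and only
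if $\D$ has a fair $k$-clustering.}

\smallskip
Suppose a $(k+1)$-clustering puts some $p\in\D$ together with $z$. Since there
is another cluster, $C(p)\setminus\{p\}$ has fewer than $N$ points, so the
average distance from $p$ to this set exceeds $W$. The average distance from
$p$ to any other cluster is at most $W$, so $p$ is treated unfairly. Thus
$\{z\}$ is a cluster of every fair $(k+1)$-clustering. When $\{z\}$ is a
cluster, $z$ is treated fairly and \eqref{eq_fair} holds for all $p\in\D$ and
$C=\{z\}$. The remaining conditions say that the other $k$ clusters form a fair
clustering of $\D$.

\medskip
A large additive constant makes any distance function Euclidean. This is
classical in multidimensional scaling \citep{cailliez1983}; we include a proof
with an explicit constant.

\medskip
\noindent\emph{Claim 4: Let $K=3NW$. There are vectors $v_p\in\R^N$, $p\in\D$,
with $\|v_p-v_q\|_2=d(p,q)+K$ for all $p\neq q$.}

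\smallskip
Let $E$ be the symmetric matrix with zero diagonal and
$E_{pq}=(d(p,q)+K)^2-K^2$ for $p\neq q$. Then
$0\leq E_{pq}\leq 2KW+W^2\leq 3KW=K^2/N$. So $G=\frac12(K^2I-E)$ is symmetric
and diagonally dominant with positive diagonal, and hence positive
semidefinite. It is therefore the Gram matrix of vectors $v_p\in\R^N$, and for
$p\neq q$,
\[
\|v_p-v_q\|_2^2=G_{pp}+G_{qq}-2G_{pq}=K^2+E_{pq}=(d(p,q)+K)^2 .
\]

\medskip
Now take the instance of Appendix~\ref{app_hard}, apply Claim~3 exactly $k-2$
times, and add the constant of Claim~4 to all distances between distinct
points. The last step does not change the fair clusterings
(Section~\ref{sec_notion}). The result is a Euclidean distance matrix that has
a fair $k$-clustering if and only if $\Phi$ is satisfiable. Each of the $k-1$
steps keeps the distances integral and multiplies their maximum by $O(n)$, so
for fixed $k$ they are bounded by $O(n^{k+1})$.\hfill$\square$

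\end{document}
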